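# Exact Memory Thresholds for Belief Propagation via Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation (BP) infers the root of a $d$-ary broadcast tree by passing real-valued messages, and it succeeds exactly above the Kesten–Stigum threshold. Limiting the messages to $R$ bits raises this threshold, and the published bounds on the increase leave even its exponent unspecified. We analyze the messages through their squared Wasserstein distance to a Gaussian, a contrast recently proposed for independent component analysis. For messages of entropy at most $R$, we prove that the threshold rises by at least $(1-1/d+o(1))\frac{\pi e}{6}4^{-R}$, and that this bound is attained **if and only if $d$ is a perfect square**. For these degrees we determine the entire accuracy–memory tradeoff in the critical window. An optimal algorithm simply adds integers and rounds. Although the messages are asymptotically Gaussian, the constant is smaller than Gaussian quantization theory predicts. We show that this prediction also fails for fixed alphabets on the binary tree.

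## 1 Introduction

Reconstruction on trees is a basic model of hierarchical inference, with applications to phylogenetics, community detection and decoding (Evans et al. 2000). The root of a $d$-ary tree, $d\ge2$, carries a uniform spin in $\{\pm1\}$. Each child independently copies its parent's spin with probability $(1+\theta)/2$ and flips it otherwise, where $0<\theta<1$. We write $\sigma_v$ for the spin at $v$ and set
$$\lambda=d\theta^2=1+\delta .$$

In a *recursive algorithm*, every node $v$ sends a discrete message $M_v$. A leaf computes it from its spin, and any other node computes it from its children's messages. The rule may depend on the node, on the height of the tree, and on an independent private seed. The *score* and the *accuracy* of $v$ are
$$X_v=\mathbb E[\sigma_v\mid M_v],\qquad x_v=\mathbb EX_v^2 .$$

The algorithm has *memory $R$* if $H(M_v)\le R$ bits for all $v$. This is the storage needed per site when many independent sites, such as the positions of a genome, are processed separately and their messages are compressed.

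The supremum of the root accuracy over such algorithms is non-increasing in the height, because a leaf can simulate its own children. We denote its limit by $I(\theta,R)$. Unrestricted BP corresponds to $R=\infty$.

**Theorem 1** (Kesten and Stigum 1966; Bleher et al. 1995; Gu et al. 2020, Propositions 4–6). *We have $I(\theta,\infty)>0$ if and only if $\delta>0$. Moreover, $I(\theta,\infty)=O(\delta)$ as $\delta\downarrow0$.*

Let $\delta_{\rm ent}(R)$ be the infimum of the values of $\delta$ for which $I(\theta,R)>0$. Define $\delta_{\rm alph}(L)$ in the same way for messages that take at most $L$ values. Evans et al. (2000) conjectured that $\delta_{\rm alph}(L)>0$, which was confirmed in the following form.

**Theorem 2** (Jain et al. 2019). *Suppose all nodes of a level use the same rule. Then there are $c_d,C_d>0$ such that $L^{-C_d}\le\delta_{\rm alph}(L)\le L^{-c_d}$ for large $L$.*

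This leaves open how much accuracy a given memory buys, and which algorithm achieves it.

**Related work.** Mossel (1998) treated symmetric one-bit rules. Jain et al. (2019) is the work closest to ours. They showed that the scores of successful algorithms approach a Gaussian in Wasserstein distance. Our Lemmas 1 and 2 are quantitative versions of their steps that allow node-dependent rules.

Quantizing a standard Gaussian costs a mean squared error of asymptotically $\gamma4^{-R}$ at entropy $R$ (Gish and Pierce 1968), and $\kappa L^{-2}$ with $L$ values (Panter and Dite 1951), where
$$\gamma=\frac{\pi e}{6}\approx1.42,\qquad\kappa=\frac{\sqrt3\,\pi}{2}\approx2.72 .$$
Balancing these losses against the gain $\delta$ per level suggests that they are the two thresholds. We show that both guesses are false in general. The reason is a lattice effect, related to the advantage of structured codes for computing sums (Körner and Marton 1979; Krithivasan and Pradhan 2009). Our constructions also use dithering (Schuchman 1964).

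Our starting point is the work of Jha, Besserve and Buchholz (2026). They separate independent sources using the fact that mixing lowers the squared Wasserstein distance to a Gaussian, and they ask by what margin it does so. Their margin bound is vacuous for sources with atoms. For discrete messages, this margin turns out to be the price of memory.

**Our contribution.** We bound the accuracy of every recursive algorithm and show that the bound is exact for $d=4,9,16,\dots$ (Theorem 3 and Corollary 1). We prove that no other degree attains it (Proposition 1). For fixed alphabets on the binary tree, we show that the constant is strictly smaller than $\kappa$ (Proposition 2).

## 2 The Transport Framework

Let $\Gamma$ be a standard Gaussian variable with density $\varphi$. Let $W_p(U,V)$ be the smallest $L^p$ distance over couplings of $U$ and $V$. For independent centered $U_i$ and independent centered $V_i$,
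$$W_2^2\Big(\sum_i\alpha_iU_i,\sum_i\alpha_iV_i\Big)\le\sum_i\alpha_i^2\,W_2^2(U_i,V_i).\tag{1}$$
To see this, couple the pairs optimally and independently, so that the cross terms vanish. The inequality is classical (Tanaka 1973; Johnson and Samworth 2005). With Gaussian $V_i$, it underlies the contrast $W_2^2(\cdot,\Gamma)$ of Jha et al.

**The accuracy–memory tradeoff.** Throughout, $d$ is fixed and $\theta$ varies with $R$.

**Theorem 3.** *Let $R\to\infty$ and $4^R\delta\to a\in[0,\infty)$. Then*
$$\limsup\,4^RI(\theta,R)\le\Big(\frac{d}{d-1}\,a-\gamma\Big)_+.\tag{2}$$
*If $d$ is a perfect square, then $4^RI(\theta,R)$ converges to the right-hand side.*

Unrestricted BP has accuracy $\frac d{d-1}\delta+o(\delta)$, as can be read off from Lemma 1. For square degrees, limited memory therefore subtracts asymptotically $\gamma4^{-R}$ from the accuracy of BP, until nothing is left. The proof is in Appendices A–C.

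*Proof Sketch.* A Gaussian rounded to entropy $R$ lives on a lattice of spacing about $h=\sqrt{2\pi e}\,2^{-R}$. Its contrast is about $h^2/12=\gamma4^{-R}$. An equal mixture of $d$ such variables lives on a lattice of spacing $h/\sqrt d$, so the margin in (1) is about $(1-1/d)h^2/12$. The parent must return to entropy $R$, and it has to pay this margin to do so.

For a general algorithm, we follow one path down from the root and reveal the messages that enter it. The resulting score is close to a variable that is nearly Gaussian in total variation. Its squared distance from the normalized root score is therefore at least about $h^2/12$. On the other hand, this squared distance is the sum of the losses along the path, discounted by $1/d$ per level.

**The threshold.** Together with Proposition 3 below, the theorem locates the phase transition.

**Corollary 1.** *For every $d\ge2$,*
$$(1-1/d)\gamma\le\liminf_{R\to\infty}4^R\delta_{\rm ent}(R)\le\limsup_{R\to\infty}4^R\delta_{\rm ent}(R)\le\gamma .$$
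*If $d$ is a perfect square, then $4^R\delta_{\rm ent}(R)\to(1-1/d)\gamma$.*

For example, $\delta_{\rm ent}(R)\sim\frac{\pi e}{8}4^{-R}$ on the $4$-ary tree. At every degree, the corollary determines the required memory to within half a bit asymptotically.

## 3 Arithmetic Properties of the Threshold

We first show that the restriction to square degrees is necessary. We then turn to fixed alphabets.

**Non-square degrees.** Equality in (2) forces the rounding errors of a parent and of its child to be uniform on intervals of the same length. The parent's error contains the child's error, divided by $\sqrt d$, as an independent summand. A uniform law has such a summand only when $\sqrt d$ is an integer.

**Proposition 1.** *If $d$ is not a perfect square, then (2) is strict whenever its right-hand side is positive, and*
$$\liminf_{R\to\infty}4^R\delta_{\rm ent}(R)>(1-1/d)\gamma .$$

The proof is in Appendix B.

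**Fixed alphabets.** The optimal $L$-point quantizer of a Gaussian is not a lattice. On the binary tree it nevertheless pays to keep the messages on one.

**Proposition 2.** *For every $d\ge2$, the sequence $L^2\delta_{\rm alph}(L)$ is bounded for large $L$, and its lower limit is at least $(1-1/d)\kappa$. For $d=2$,*
$$\limsup_{L\to\infty}L^2\delta_{\rm alph}(L)\le2.3<\kappa .$$

The proof is in Appendix D.

## 4 The Nested Rounding Algorithm

Write $L=2^R$ and $s^*=\big(L^2/(2\pi e)-1/12\big)^{1/2}$. Let $\mathcal U=[0,1)\cap d^{-1/2}\mathbb Z$ if $d$ is a perfect square, and $\mathcal U=[0,1)$ otherwise.

**Algorithm 1 (Nested rounding).** Each leaf $v$ sends the integer $\lfloor s^*\rfloor\sigma_v$. Every other node receives integers $N_1,\dots,N_d$ and proceeds as follows.

1. Compute $N=\lfloor d^{-1/2}\sum_cN_c+u\rfloor$. The offset $u\in\mathcal U$ is common to the level and maximizes the squared correlation of $N$ with the node's spin.
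2. If the standard deviation $\operatorname{sd}(N)$ lies outside $[s^*-3\sqrt L,\,s^*]$, replace $N$ by $\lfloor tN+\omega\rfloor$. Here $t=(s^*-\frac32\sqrt L)/\operatorname{sd}(N)$, and $\omega$ is a private uniform variable on $[0,1)$.
3. Send $N$.

**Proposition 3.** *For large $R$, Algorithm 1 has memory $R$. Let $4^R\delta\to a$. Put $\gamma_d=(1-1/d)\gamma$ for square $d$ and $\gamma_d=\gamma$ otherwise. Then, uniformly in the height, the accuracy of the algorithm is at least*
$$\Big(\frac d{d-1}(a-\gamma_d)-o(1)\Big)4^{-R}.$$

The proof is in Appendix C.

**Computational Complexity.** The offsets and scale factors depend only on $(d,\theta,R)$ and the level, so they can be fixed in advance. Each node then performs $O(d)$ arithmetic operations.

## 5 Conclusion

The cost of limited memory in tree reconstruction is governed by how much mixing lowers the Wasserstein contrast of discrete messages. For entropy-limited messages and square degrees, this gives the exact tradeoff in the critical window and an algorithm that attains it. For all other degrees the same bound is provably unattainable. We do not determine the constant for those degrees, nor for fixed alphabets, where on the binary tree we confine it to $[1.36,\,2.3]$.

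# Appendix

Throughout, $L=2^R\to\infty$, $J=\lceil4R\rceil$ and $0<\delta=O(L^{-2})$. Hence $\lambda^J\to1$ and $\theta^J=O(L^{-2})$. The constants $C$ depend neither on $R$ nor on the algorithm or its height.

## A Gaussian Approximation of the Scores

### A.1 One step of BP

Let $\sigma$ be a spin with children $\sigma_1,\dots,\sigma_d$. Let $O_c$ be any function of the spins and seeds in the subtree of child $c$. Put
$$U_c=\mathbb E[\sigma_c\mid O_c],\qquad Z=\mathbb E[\sigma\mid O_1,\dots,O_d],\qquad A=\theta\sum_cU_c .$$
Write $y_c=\mathbb EU_c^2$, $y=\max_cy_c$ and $\mu=\max_c\mathbb EU_c^4$.

**Lemma 1.** *If $\lambda\le1.1$ and $y$ is below a constant depending on $d$, then:*

*(a) The law of $(O_1,\dots,O_d)$ is within total variation distance $Cy$ of the product $Q$ of its marginals.*

*(b) $\mathbb E(Z-A)^2\le Cy\mu$.*

*(c) $\mathbb EZ^2=\theta^2\sum_cy_c-\theta^4\sum_{c\ne c'}y_cy_{c'}+\mathbb E(Z-A)^2$.*

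*(d) $\mathbb EZ^4\le\frac34\mu+4y^2$.*

*Proof.* Given $\sigma=s$, the $O_c$ are independent, with densities $1+s\theta U_c$ relative to their marginals. The joint density $\rho$ relative to $Q$ therefore satisfies
$$\rho=\tfrac12\sum_{s=\pm1}\prod_c(1+s\theta U_c),\qquad\rho Z=\tfrac12\sum_{s=\pm1}s\prod_c(1+s\theta U_c).$$
In particular $(1-\theta)^d\le\rho\le2^d$. Let $P=\sum_{c<c'}|U_cU_{c'}|$ and $B=\sum_c|U_c|$. Expanding the products and using $|U_c|\le1$ gives
$$|\rho-1|\le CP,\qquad|\rho Z-A|\le CPB,\qquad|Z-A|\le CPB .$$
This proves (a). It also proves (b), since $\mathbb E_Q[P^2B^2]\le C(y\mu+y^3)$ and $y^2\le\mu$.

From $\mathbb E[U_c\mid\sigma]=\theta y_c\sigma$ we get
$$\mathbb E[ZA]=\mathbb E[\sigma A]=\theta^2\sum_cy_c,\qquad\mathbb EA^2=\theta^2\sum_cy_c+\theta^4\sum_{c\ne c'}y_cy_{c'},$$
which yields (c).

Finally, $|\rho Z^4-A^4|\le CPB^4$ and $\mathbb E_Q[PB^4]\le C\sqrt y\,\mu$. Also $\mathbb E_QA^4\le(\lambda^2/d)\mu+3\lambda^2y^2$. These bounds give (d). ∎

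When the $O_c$ are the messages received by $v$, we write $Z_v$ for $Z$. Then $X_v=\mathbb E[Z_v\mid M_v]$, so
$$\mathbb E(Z_v-X_v)^2=\mathbb EZ_v^2-x_v,\qquad\mathbb EX_v^4\le\mathbb EZ_v^4 .$$

### A.2 Accurate nodes are nearly Gaussian

Fix $0<\iota=O(L^{-2})$ and write $\xi_v=X_v/\sqrt\iota$. Call $v$ *controlled* if it has height at least $J$ and every node $w$ at most $J$ generations below it, including $v$, satisfies
$$x_w\le\iota,\qquad\mathbb EX_w^4\le20\iota^2 .$$
Call $v$ *good* if, in addition, $x_v\ge(1-1/L)\iota$.

Below a controlled node $v$, Lemma 1(b,c) gives $x_w\le\theta^2\sum_cx_c+C\iota^3$, where $c$ runs over the children of $w$. The average accuracy $\bar x_i$ in generation $i\le J$ therefore satisfies
$$\bar x_i\ge x_v-Ci\,\iota L^{-2}.\tag{3}$$

**Lemma 2.** *If $v$ is good, then $W_1(\xi_v,\Gamma)\le CRL^{-1/2}$.*

*Proof.* Let the $\xi_w'$ be mutually independent copies of the $\xi_w$. For $w$ in a generation $i<J$, we claim that
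$$W_2^2\Big(\xi_w,\ \theta\sum_c\xi_c'\Big)\le C\,(1-x_w/\iota+1/L).\tag{4}$$
We make three replacements.

- Replacing $\xi_w$ by $Z_w/\sqrt\iota$ has squared cost at most $1-x_w/\iota+CL^{-2}$.
- Replacing this by $\theta\sum_c\xi_c$ has squared cost at most $C\iota^2$, by Lemma 1(b).
- By Lemma 1(a), the last sum can be coupled to $\theta\sum_c\xi_c'$ so that they differ with probability at most $C\iota$. By Cauchy–Schwarz and the fourth moment bound, the squared cost is at most $C\sqrt\iota\le C/L$.

This proves (4).

Let $S_i=\theta^i\sum_w\xi_w'$, summed over generation $i$. By (1), (3) and (4),
$$W_2^2(S_i,S_{i+1})\le C\lambda^i(1-\bar x_i/\iota+1/L)\le C/L .$$
Hence $W_2(\xi_v,S_J)\le CJL^{-1/2}$.

The sum $S_J$ has variance $1+O(1/L)$, and the third absolute moments of its terms add up to $O(d^J\theta^{3J})=O(L^{-2})$. For independent centered terms of total variance one, the $W_1$ distance of their sum to $\Gamma$ is at most the sum of their third absolute moments (Goldstein 2010). Thus $W_1(S_J,\Gamma)=O(1/L)$. ∎

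## B Proof of the Bound (2) and of Proposition 1

### B.1 Quantizing a nearly Gaussian variable

We need the Gish–Pierce bound in a robust form, together with its equality case. Let $h=\sqrt{2\pi e}/L$, so that $h^2/12=\gamma L^{-2}$.

**Lemma 3.** *Along a sequence $R\to\infty$, let $H(M)\le R$. Let $\xi$ be a function of $M$ with $\mathbb E\xi^2\to1$ and $\mathbb E\xi^4\le C$. Let $Y$ be defined on the same space, with $d_{\rm TV}(Y,\Gamma)\le L^{-1/3}$. Put $\mathcal E=(Y-\xi)/h$. Then $\liminf\mathbb E\mathcal E^2\ge1/12$.*

*If $\mathbb E\mathcal E^2\to1/12$, then the conditional law of $\mathcal E$ given $M$ converges weakly, in probability, to the uniform law on $[-\frac12,\frac12]$.*

*Proof.* We may assume $\mathbb E\mathcal E^2\le1$. Extend the space so that $\mathbb P(Y\ne\Gamma)\le L^{-1/3}$. For a value $m$ of $M$, let $\xi_m$ be the corresponding value of $\xi$, and define
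$$s_m=\frac{\mathbb P(M=m)}{h\,\varphi(\xi_m)},\qquad D_m=12\,\mathbb E[\mathcal E^2\mid M=m].$$
The entropy bound gives
$$\mathbb E\ln s_M\ge-\ln(Lh)+\tfrac12\ln(2\pi)+\tfrac12\mathbb E\xi^2=o(1).\tag{5}$$

Call $m$ *typical* if
$$\mathbb P(Y\ne\Gamma\mid M=m)\le L^{-1/6},\qquad|\xi_m|\le R,\qquad D_m\le R^4 .$$
By Markov's inequality, $M$ is atypical with probability $O(R^{-4})$. For typical $m$ and Borel sets $B\subset[-R^3,R^3]$,
$$\mathbb P(\mathcal E\in B\mid M=m)\le L^{-1/6}+\frac{\mathbb P(\Gamma\in\xi_m+hB)}{\mathbb P(M=m)}\le L^{-1/6}+e^{hR^4}\frac{|B|}{s_m}.\tag{6}$$
Take $B=[-t,t]$ and integrate the resulting lower bound on $2t\,\mathbb P(|\mathcal E|>t\mid M=m)$. This gives $D_m\ge(1-o(1))\min(s_m,2R^3)^2$. Since $D_m\le R^4$, we conclude that
$$D_m\ge(1-o(1))s_m^2\quad\text{uniformly over typical }m .$$

Let $\tilde s=s_M$ if $M$ is typical, and $\tilde s=1$ otherwise. We always have $\ln s_M\le R+\xi^2$, and $\mathbb E[R+\xi^2;\,M\text{ atypical}]=O(R^{-2})$. So (5) implies $\mathbb E\ln\tilde s\ge-o(1)$. With $\psi(s)=s^2-1-2\ln s\ge0$, we obtain
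$$12\,\mathbb E\mathcal E^2\ge\mathbb E\tilde s^2-o(1)\ge1+\mathbb E\psi(\tilde s)-o(1).\tag{7}$$
This proves the first claim.

If $\mathbb E\mathcal E^2\to1/12$, then (7) forces $s_M\to1$ in probability. So $D_M\ge1-o(1)$ with probability tending to one. As $D_M\ge0$ and $\mathbb ED_M\to1$, also $D_M\to1$ in probability.

Along any typical values with $s_m\to1$ and $D_m\to1$, the conditional laws are tight. Every weak limit has density at most $1$, by (6), and second moment at most $1/12$. Only the uniform law on $[-\frac12,\frac12]$ has both properties. ∎

### B.2 The main argument

Suppose that $I=I(\theta,R)>0$ along a sequence on which $L^2\delta\to a$ and $L^2I\to b$. We show that
$$b+\gamma\le\frac d{d-1}\,a,\quad\text{with strict inequality unless $d$ is a perfect square.}\tag{8}$$
By Theorem 1, $L^2I$ is bounded. Passing to subsequences, (8) therefore yields (2) and its strictness.

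For the lower bounds on the threshold, choose $\theta$ with $I>0$ and $\delta\le\delta_{\rm ent}(R)+L^{-3}$. Then apply (8) with $b\ge0$, along a subsequence that realizes the lower limit.

**Step 1: An almost optimal algorithm.** Put $\iota=(1+L^{-3})I$. At all large heights, every algorithm with memory $R$ has accuracy at most $\iota$. Let $\mu_n$ be the supremum of $\mathbb EX^4$ at height $n$. Lemma 1(d) gives $\mu_{n+1}\le\frac34\mu_n+4\iota^2$ for large $n$, so eventually $\mu_n\le20\iota^2$.

We can thus fix a tall tree and an algorithm such that all nodes of depth at most $J$ are controlled and the root has accuracy at least $(1-L^{-3})\iota$. Let $\eta_i=\iota-\bar x_i\ge0$, where $\bar x_i$ is the average accuracy at depth $i$. Then $\eta_0\le\iota L^{-3}$, and $\eta_i\le CJ\iota L^{-2}$ for $i\le J$ by (3). By Markov's inequality, at most a fraction $CJ/L$ of the nodes at each of these depths are not good.

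**Step 2: Choosing a path.** Let $v_0,\dots,v_J$ be a uniformly random descending path from the root. Call it good if all children of $v_0,\dots,v_{J-1}$ are good. This event has probability $1-O(J^2/L)$. For $j=0,1$, define
$$\ell(v)=\theta^2\sum_cx_c-x_v\ge-C\iota^3,\qquad G_j=\sum_{i=j}^{J-1}\theta^{2(i-j)}\ell(v_i).$$
Averaging over the path gives $\mathbb E\ell(v_i)=\delta\iota+\eta_i-\lambda\eta_{i+1}$. In $\mathbb EG_j$, every $\eta_i$ with $i>j$ has a negative coefficient. Hence
$$\mathbb EG_j\le\frac{\delta\iota}{1-\theta^2}+\eta_j-(\lambda-\theta^2)\eta_{j+1}.$$
Since $\lambda-\theta^2\ge\frac12$, this implies
$$\mathbb E[2G_0+G_1]\le\frac{3\delta\iota}{1-\theta^2}+2\eta_0 .$$
As $G_j\ge-C\iota^3$ on every path, we can fix a good path with
$$2G_0+G_1\le\Big(\frac{3da}{d-1}+o(1)\Big)\iota L^{-2}.\tag{9}$$

**Step 3: Revealing the messages along the path.** Let $O_J=M_{v_J}$. For $i<J$, let $O_i$ consist of $O_{i+1}$, the messages of the siblings of $v_{i+1}$, and the seed of $v_i$. Then $O_i$ determines $M_{v_i}$. Put
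$$Y_i=\mathbb E[\sigma_{v_i}\mid O_i],\qquad g_i=\mathbb E(Y_i-X_{v_i})^2=\mathbb EY_i^2-x_{v_i}.$$
Downward induction with Lemma 1(b–d) gives $\mathbb EY_i^2\le(1+CJL^{-2})\iota\le2\iota$ and $\mathbb EY_i^4\le64\iota^2$.

The path is good, so at each $v_i$ all the $y_c$ in Lemma 1(c) equal $(1+o(1))\iota$. Uniformly in $i<J$,
$$g_i=\theta^2g_{i+1}+\ell(v_i)-\frac{d-1}{d}\iota^2+o(\iota^2).$$
Since $g_J=0$ and $\theta^2\to1/d$, we get $g_j=G_j-\iota^2+o(\iota^2)$ for $j=0,1$. By (9),
$$\limsup\frac{L^2(2g_0+g_1)}{\iota}\le3\Big(\frac d{d-1}\,a-b\Big).\tag{10}$$

**Step 4: Comparison with a Gaussian.** Let $\tilde Y_J$ be an independent standard Gaussian, and define
$$\tilde Y_i=\theta\tilde Y_{i+1}+\theta\sum_{c\text{ sibling of }v_{i+1}}\xi_c .$$
By Lemma 1(b),
$$\|\tilde Y_i-Y_i/\sqrt\iota\|_2\le\theta\|\tilde Y_{i+1}-Y_{i+1}/\sqrt\iota\|_2+C\iota .$$
Consequently,
$$\|\tilde Y_j-\xi_{v_j}\|_2=\sqrt{g_j/\iota}+O(L^{-2}),\qquad j=0,1.\tag{11}$$

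We next bound $e_i=d_{\rm TV}(\tilde Y_i,\Gamma)$ by modifying the sum that defines $\tilde Y_i$.

- Making its terms independent costs $C\iota$, by Lemma 1(a).
- Replacing $\tilde Y_{i+1}$ by a standard Gaussian costs $e_{i+1}$.
- Replacing each $\xi_c$ by a standard Gaussian then costs $CRL^{-1/2}$. This follows from Lemma 2, because $d_{\rm TV}(\Gamma+U,\Gamma+V)\le W_1(U,V)$ when $U$ and $V$ are independent of $\Gamma$.

The result has law $\mathcal N(0,\lambda)$, which is within $C\delta$ of the law of $\Gamma$. Thus $e_i\le e_{i+1}+CRL^{-1/2}$. Since $e_J=0$, we have $e_0,e_1\le L^{-1/3}$ for large $R$.

Lemma 3 now applies to $\mathcal E_j=(\tilde Y_j-\xi_{v_j})/h$. With (11), it gives
$$\liminf L^2g_j/\iota\ge\gamma,\qquad j=0,1.\tag{12}$$
Combining (10) and (12) proves the inequality in (8).

**Step 5: The equality case.** Suppose equality holds in (8). Then (10) and (12) force $\mathbb E\mathcal E_j^2\to1/12$ for both $j=0$ and $j=1$. The second part of Lemma 3 therefore applies to both. By definition,
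$$\mathcal E_0=\theta\mathcal E_1+F,\qquad F=h^{-1}\Big(\theta\sum_{c\text{ child of }v_0}\xi_c-\xi_{v_0}\Big).$$
The variable $F$ depends only on the root's seed and the messages it receives. Under the product law of Lemma 1(a), $F$ and $\mathcal E_1$ are thus conditionally independent given $M_{v_1}$. Hence
$$\big|\mathbb Ee^{\mathrm it\mathcal E_0}\big|\le\mathbb E\,\big|\mathbb E[e^{\mathrm it\theta\mathcal E_1}\mid M_{v_1}]\big|+C\iota .$$
Take $t=2\pi\sqrt d$, so that $t\theta\to2\pi$. The characteristic function of the uniform law vanishes at $2\pi$, so the right-hand side tends to zero. The left-hand side tends to $|\sin(\pi\sqrt d)|/(\pi\sqrt d)$. Therefore $\sqrt d$ is an integer. ∎

## C Proof of Proposition 3

**Step 1: Memory.** Let $N$ be integer-valued, and let $U$ be independent and uniform on $[0,1)$. Then $H(N)$ equals the differential entropy of $N+U$, so
$$H(N)\le\tfrac12\log_2\!\big(2\pi e(\operatorname{Var}N+\tfrac1{12})\big).$$
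The rescaled message $\lfloor tN+\omega\rfloor$ has conditional mean $tN$ and conditional variance at most $\frac14$. Its standard deviation is therefore within $\frac12$ of $s^*-\frac32\sqrt L$. Every transmitted message thus has standard deviation in $[s^*-3\sqrt L,s^*]$, and so has entropy at most $R$.

**Step 2: One level.** For an incoming message $N$ with spin $\sigma'$, put
$$\alpha=\mathbb E[\sigma'N],\qquad V=\operatorname{Var}N,\qquad r=V/\alpha^2 .$$
By Cauchy–Schwarz, its accuracy is at least $1/r$. Let $\sigma$ be the parent's spin and $S=d^{-1/2}\sum_cN_c$. Then
$$\mathbb E[\sigma S]=\sqrt\lambda\,\alpha,\qquad\operatorname{Var}S=V+(d-1)\theta^2\alpha^2 .$$

Draw $u$ uniformly from $\mathcal U$. The fractional part of $S+u$ is uniform on $\mathcal U$ and independent of $(S,\sigma)$. For square $d$, this uses $S\in d^{-1/2}\mathbb Z$. Its variance $\nu$ is $(1-1/d)/12$ for square $d$ and $1/12$ otherwise, so $2\pi e\nu=\gamma_d$.

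Let $\alpha_u$ and $V_u$ be the parameters of $\lfloor S+u\rfloor$ for fixed $u$. Averaging over $u$ gives
$$\mathbb E_u\alpha_u^2\ge(\mathbb E_u\alpha_u)^2=\lambda\alpha^2,\qquad\mathbb E_uV_u\le\operatorname{Var}S+\nu .$$
The best offset therefore produces a ratio
$$r'\le\frac{\operatorname{Var}S+\nu}{\lambda\alpha^2}=\frac r\lambda\Big(1+\frac\nu V\Big)+\frac{d-1}{d}.\tag{13}$$
A rescaling multiplies this ratio by at most $1+CL^{-2}$.

**Step 3: Iteration.** We may assume $a>\gamma_d$. Fix $0<b<\frac d{d-1}(a-\gamma_d)$, and call a level *high* if its input has $r\ge L^2/b$. We have $V\sim L^2/(2\pi e)$. At a high level, (13) therefore gives $r'\le(1-\varepsilon L^{-2})r$ for a constant $\varepsilon>0$.

At a high level, summing changes the standard deviation by $O(1/L)$, and rounding changes it by at most $\frac12$. Within a run of high levels, rescalings are thus at least $\sqrt L$ levels apart. The first $k$ levels of a run multiply $r$ by at most
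$$(1-\varepsilon L^{-2})^k(1+CL^{-2})^{1+k/\sqrt L}\le1+CL^{-2}.$$
The leaves have $r=1$, and by (13) each run begins with $r\le(1+o(1))L^2/b$. Hence $r\le(1+o(1))L^2/b$ at every height. Letting $b$ increase to $\frac d{d-1}(a-\gamma_d)$ proves the proposition. ∎

Together with (8), this completes the proofs of Theorem 3 and Corollary 1.

## D Proof of Proposition 2

### D.1 Lower bound

Appendix B applies to the class of algorithms with at most $L$ message values, with $R=\log_2L$. In Lemma 3 we now also have $\mathbb E[1/(s_M\varphi(\xi))]\le hL$. Hölder's inequality gives
$$\mathbb E\big[\varphi(\xi)^{-2/3};\,M\text{ typical}\big]\le(\mathbb E\tilde s^2)^{1/3}(hL)^{2/3}.$$
Since $\xi$ converges in law to $\Gamma$, the lower limit of the left-hand side is at least $\int\varphi^{1/3}=(12\kappa)^{1/3}$. By (7),
$$\liminf L^2h^2\,\mathbb E\mathcal E^2\ge\kappa .$$
So $\kappa$ replaces $\gamma$ in (12), and (10) yields $a\ge(1-1/d)\kappa$.

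### D.2 Upper bound

Let $d=2$, $\delta=2.3L^{-2}$, $\iota=L^{-3}$ and $\beta=5.01$. All nodes of a level will use the same rule.

**Step 1: Cell sizes.** For $\tau=2,3$, let $k_\tau(x)=3^{\lceil(|x|-\tau)_+\rceil}$. Then
$$\int\frac{dx}{k_\tau(x)}=2\tau+1,\qquad\mathbb Ek_\tau(\Gamma)^2=1+8\sum_{j\ge0}9^j\,\mathbb P(|\Gamma|>\tau+j).$$
The second quantity is $1.602\ldots$ for $\tau=2$ and $1.026\ldots$ for $\tau=3$. Hence
$$\int\frac1{k_2}<\beta,\quad\int\frac1{k_3}<\sqrt2\beta,\quad\mathbb Ek_2(\Gamma)^2<1.61,\quad\mathbb Ek_3(\Gamma)^2<1.03.\tag{14}$$
Outside a large fixed interval, we redefine $k_\tau$ to be constant on dyadic intervals, with odd values of order $|x|^{3/2}$. If the interval is large enough, (14) still holds.

Let a variable take values in a translate of $\epsilon\mathbb Z$. To *group it by $k_\tau$*, we do the following for each interval on which $k_\tau$ equals a constant $k$. Split the lattice into cells of $k$ consecutive points, with a uniformly random phase. Map each lattice point of the interval to the midpoint of its cell.

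Because $k$ is odd, the output lies in the same lattice. Averaged over the phases, the error at $x$ has mean zero and variance $\epsilon^2(k_\tau(x)^2-1)/12$.

**Step 2: The algorithm.** Each leaf sends a noisy copy of its spin with accuracy $\iota'=(1-\frac1{2L})\iota$. The levels above are divided into blocks of $100$.

Within a block, let $\xi_t$ and $\zeta_t$ denote $X/\sqrt\iota$ and $Z/\sqrt\iota$ at level $t$. Level $0$ is the input to the block, and we put $q_0=\xi_0$. At level $t\ge1$, a node forms $S_t=(q_{t-1}+q_{t-1}')/\sqrt2$ from its two children and rounds it.

- For $t=1$, it rounds to the nearest point of a uniformly shifted copy of $(\sqrt2\beta/L)\mathbb Z$. This has error variance $\beta^2/(6L^2)$. It then groups by $k_3$.
- For even $t$, $S_t$ lies in a translate of $(\beta/L)\mathbb Z$. The node groups by $k_2$.
- For odd $t>1$, $S_t$ lies in a translate of $(\beta/(\sqrt2L))\mathbb Z$. The node merges adjacent pairs into their midpoints, with one random phase for the whole lattice. This has error variance $\beta^2/(8L^2)$. It then groups by $k_3$.

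The message is the rounded value, and $q_t$ is this value minus its mean. The shifts and phases are fixed deterministically in Step 3.

If the accuracy exceeds $\iota'$ at the end of a block, we lower it to $\iota'$. To do so, we replace the message by an independent copy with a suitable probability, which multiplies the score by a constant. By Lemma 1, we then have $x\le\iota$ and $\mathbb EX^4\le16\iota^2$ at all levels.

For every choice of phases, the rounding error is at most $C(1+|S_t|^{3/2})/L$. Since $|q_0|\le L^{3/2}$, induction on $t$ shows that $S_t$ and $q_t$ are $O(L^{3/2})$, have bounded fourth moments, and satisfy $\|q_t-S_t\|_2=O(1/L)$.

Only $O(\log L)$ intervals of constancy are used. The number of message values is therefore at most $\epsilon^{-1}\int k_\tau^{-1}+O(\log L)$. By (14), this is less than $L$ for large $L$.

**Step 3: The loss in one block.** Let $\Delta_t=\|\xi_t-q_t\|_2$, so that $\Delta_0=0$. A centered function $f$ of a child's message satisfies $(\mathbb E[\sigma_cf])^2\le\iota\,\mathbb Ef^2$. The two copies of $\xi_{t-1}-q_{t-1}$ thus have covariance at most $\iota\Delta_{t-1}^2$. By Lemma 1(b), whenever $\Delta_{t-1}=O(1/L)$,
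$$\mathbb E(\zeta_t-S_t)^2\le\Delta_{t-1}^2+O(L^{-3}).$$

Let $\nu_t=O(L^{-2})$ be the mean squared rounding error at level $t$, averaged over the shifts and phases. The error has mean zero given the data, and centering the output only brings it closer to $\zeta_t$. We can therefore fix the shifts and phases so that
$$\mathbb E(\zeta_t-\xi_t)^2+\Delta_t^2=\mathbb E(\zeta_t-q_t)^2\le\Delta_{t-1}^2+\nu_t+O(L^{-3}).$$
The equality holds because $\xi_t$ is the conditional expectation of $\zeta_t$ given the message. In particular, $\Delta_t=O(1/L)$ throughout the block.

Lemma 1(b,c) gives $\mathbb E\zeta_t^2=\lambda\mathbb E\xi_{t-1}^2+O(L^{-3})$. Summing over the block, we find that, before the final lowering,
$$\mathbb E\xi_{100}^2-\mathbb E\xi_0^2\ge\delta\sum_{t=0}^{99}\mathbb E\xi_t^2-\sum_{t=1}^{100}\nu_t-O(L^{-3}).\tag{15}$$

**Step 4: Iteration.** Each level lowers $\mathbb E\xi^2$ by at most $O(L^{-2})$. The first block that starts at height at least $J$ therefore starts at a good node.

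Consider any block that starts at a good node. By Lemma 2, $q_0$ converges in law to $\Gamma$ as $L\to\infty$, uniformly over such blocks. By Lemma 1(a) and $\|q_t-S_t\|_2\to0$, the same holds for every $S_t$. The functions $k_\tau^2$ are almost everywhere continuous and are $O(1+|x|^3)$, and the fourth moments are bounded. So their expectations converge to the Gaussian values. For large $L$, (14) gives
$$L^2\sum_t\nu_t\le50\beta^2\Big(\frac18+\frac{0.03}{6}+\frac{0.61}{12}\Big)+\beta^2\Big(\frac16-\frac18\Big)<229 .$$
The gain in (15) is $(230-o(1))L^{-2}$. Hence the accuracy does not decrease over the block, and the next block also starts at a good node. The accuracy stays bounded away from zero at all heights, so $\delta_{\rm alph}(L)\le2.3L^{-2}$ for large $L$.

For general $d$, take $\delta=aL^{-2}$ and use blocks of one level, with $S_1=d^{-1/2}\sum_c\xi_c$. As in Step 3, the loss per level is at most $(C'+o(1))L^{-2}$, where $C'$ depends only on $d$ and the fourth moment bound. Any $a>C'$ then succeeds, so $\delta_{\rm alph}(L)=O(L^{-2})$. ∎
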